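\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Optimal parameter sequences for the block alternating splitting iteration method for two-by-two block complex linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} The block alternating splitting iteration (BASI) method for time-periodic parabolic control is studied with a positive parameter that may change at every step, without Krylov acceleration. For mass matrices with spectrum in $[a,b]$ and $\kappa=b/a$, we prove a lower bound $e^{-kE(\kappa)}$ on the worst-case residual reduction in $k$ steps. It holds for all parameter sequences, and it is attained within a factor $\sqrt2$ on the class of commuting mass and stiffness matrices. On this class a constant parameter is optimal exactly when $\kappa\le 8.352\ldots$, and the optimal convergence factor is always reached with finitely many distinct parameter values. We prove that their least number $n$ satisfies
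\[
\ln\kappa=\pi\sqrt{2n}+\ln n+O(1).
\]
For bilinear elements on uniform meshes of the unit square, with fixed frequency and regularization parameter, the best worst-case factor over all parameter sequences tends to $(16/41)^{1/4}$ under mesh refinement.

\noindent\hrulefill

\section{Introduction}\label{Sec1}
Consider the problem of steering the time-periodic heat equation towards a time-harmonic target of frequency $\omega$ by a distributed control, with regularization parameter $\nu>0$. After a finite element discretization its optimality conditions read
\begin{equation}\label{MAIN}
\mathbf A\mathbf x\equiv
\begin{pmatrix} M&\sqrt\nu\,(K-i\omega M)\\ \sqrt\nu\,(K+i\omega M)&-M\end{pmatrix}
\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}
=\begin{pmatrix}M\bar y_d\\0\end{pmatrix}\equiv\mathbf b .
\end{equation}
Here $\bar y_d$ represents the target, the mass matrix $M\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD), and the stiffness matrix $K$ is symmetric positive semidefinite.

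Krendl et al.\ \cite{Krendl} constructed block preconditioners for \eqref{MAIN}. Zheng et al.\ \cite{Zheng} introduced the BAS iteration, and Salkuyeh \cite{Salkuyeh} gave an unconditionally convergent iteration for a real form of the system. Salkuyeh and Pourbagher \cite{SP} then proposed the BASI method. Put $\theta=1+\nu\omega^2$, $\mathbf M=\diag(M,M)$, $\mathbf K=\diag(K,K)$ and
\[
\mathbf S_1=\begin{pmatrix}I&-i\omega\sqrt\nu I\\ i\omega\sqrt\nu I&-I\end{pmatrix},\qquad
\mathbf S=\frac1{\sqrt\theta}\begin{pmatrix}-i\omega\sqrt\nu I&I\\-I&i\omega\sqrt\nu I\end{pmatrix}.
\]
Then $\mathbf S_1^H\mathbf S_1=\theta\mathbf I$, $\mathbf S^H=-\mathbf S$, $\mathbf S^2=-\mathbf I$ and $\mathbf S_1^H\mathbf A=\theta\mathbf M+\sqrt{\nu\theta}\,\mathbf{SK}$. A BASI step with parameter $\alpha>0$ is
\begin{equation}\label{BASI}
\left\{\begin{array}{l}
(\alpha\mathbf I+\theta\mathbf M)\mathbf x^{(k+\frac12)}=(\alpha\mathbf I-\sqrt{\nu\theta}\,\mathbf{SK})\mathbf x^{(k)}+\mathbf S_1^H\mathbf b,\\[1mm]
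(\alpha\mathbf I+\sqrt{\nu\theta}\,\mathbf K)\mathbf x^{(k+1)}=(\alpha\mathbf I+\theta\mathbf{SM})\mathbf x^{(k+\frac12)}-\mathbf S\mathbf S_1^H\mathbf b .
\end{array}\right.
\end{equation}
It is shown in \cite{SP} that the iteration matrix $\mathbf P_\alpha$ satisfies
\begin{equation}\label{bound}
\rho(\mathbf P_\alpha)\le\max_{\lambda\in\sigma(M)}g\Big(\frac{\theta\lambda}\alpha\Big)\max_{\chi\in\sigma(K)}g\Big(\frac{\sqrt{\nu\theta}\,\chi}\alpha\Big)<1,
\qquad g(r)=\frac{\sqrt{1+r^2}}{1+r},
\end{equation}
and the estimate $\alpha_{est}=\theta\|M\|_F/\sqrt m$ is recommended there.

Diagonalizing $\mathbf S$ turns \eqref{BASI} into the MHSS iteration of Bai et al.\ \cite{MHSS} and its complex conjugate. If $\sigma(M)\subset[a,b]$ and $\kappa=b/a$, their choice $\alpha=\theta\sqrt{ab}$ gives the bound $\sqrt{\kappa+1}/(\sqrt\kappa+1)$. For the classical ADI method with commuting SPD matrices, one gains much by varying the parameter. The best $k$ parameters come from Zolotarev's problem. They are all distinct and fill the spectral interval as $k\to\infty$ \cite{Wachspress}. That theory does not apply to \eqref{BASI}, since $g$ has no positive zero, and we know of no solution of the corresponding problem for BASI or MHSS.

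The problem leads to a zero-sum game on an interval with an analytic kernel. Finite support of optimal strategies is classical in this setting; see Karlin's work on bell-shaped games \cite{Karlin}. Counting the atoms is harder. For the related problem of the amplitude-constrained Gaussian channel, Abbott and Machta \cite{AM} predicted the growth exponent $4/3$. Fan et al.\ \cite{Fan} obtained the counting law there by showing that the contact conditions constrain the slope of the density of atoms. We also determine such a slope, but by counting the zeros of rational functions.

The symbols $\sigma(\cdot)$, $\rho(\cdot)$, $\|\cdot\|_2$ and $\|\cdot\|_F$ stand for the spectrum, the spectral radius and the Euclidean and Frobenius norms. We write $\delta_t$ for the unit mass at $t$, $*$ for convolution, and $A\asymp B$ if $A/B$ lies between positive absolute constants.

In this paper, we find how far the BASI method can be improved by the choice of its parameters. Section \ref{Sec2} gives a worst-case lower bound for all parameter sequences, which is sharp for commuting $M$ and $K$. Section \ref{Sec3} evaluates it for $\kappa\le22.58$. Section \ref{Sec4} proves the main result: the number $n$ of distinct parameters needed to reach the optimal factor on the commuting class satisfies $\kappa\asymp n\,e^{\pi\sqrt{2n}}$. Section \ref{Sec5} treats the test problem of \cite{SP}.

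\section{The nonstationary BASI method}\label{Sec2}
\noindent\textbf{The nonstationary BASI method.} {\it Choose positive numbers $\alpha_1,\alpha_2,\ldots$ and a vector $\mathbf x^{(0)}$. For $k\ge0$, obtain $\mathbf x^{(k+1)}$ from \eqref{BASI} with $\alpha=\alpha_{k+1}$.}
\medskip

After $k$ steps the error has been multiplied by $\mathbf P_{\alpha_k}\cdots\mathbf P_{\alpha_1}$. With direct inner solves, each distinct parameter value costs two Cholesky factorizations.

\begin{lemma}\label{Lmode}
Let $Mv=\lambda v$ and $Kv=\chi v$. The space $\mathbb C^2\otimes v$ is invariant under $\mathbf A$ and $\mathbf P_\alpha$. On it, $\mathbf A$ is a nonzero multiple of a unitary map, and $\mathbf P_\alpha$ is $g(\theta\lambda/\alpha)\,g(\sqrt{\nu\theta}\,\chi/\alpha)$ times a unitary map.
\end{lemma}
\begin{proof}
The space is invariant under $\mathbf S$ and $\mathbf S_1$, and $\mathbf M$ and $\mathbf K$ act on it as scalars. Now use $\mathbf S_1^H\mathbf S_1=\theta\mathbf I$ and $(s\mathbf I+t\mathbf S)^H(s\mathbf I+t\mathbf S)=(s^2+t^2)\mathbf I$ for real $s,t$.
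\end{proof}

Fix $\nu$, $\omega$ and $0<a<b$. Let $\mathcal C$ be the class of commuting real symmetric pairs $(M,K)$, of any order, with $\sigma(M)\subset[a,b]$ and $K$ positive semidefinite. Put
\[
L=\tfrac12\ln\kappa,\qquad J=[-L,L],\qquad f(x)=-\ln g(e^x)=\tfrac12\ln(1+\sech x).
\]
Write $\lambda=\sqrt{ab}\,e^x$ and $\alpha_l=\theta\sqrt{ab}\,e^{t_l}$. Since $g\le g(0)=1$, Lemma \ref{Lmode} gives
\begin{equation}\label{worst}
\sup_{\mathcal C}\|\mathbf P_{\alpha_k}\cdots\mathbf P_{\alpha_1}\|_2=\exp\Big(-\min_{x\in J}\sum_{l=1}^kf(x-t_l)\Big).
\end{equation}
This is also the worst-case residual reduction, and it does not change if $K$ is required to be SPD. Let $\mathcal E_k$ be its infimum over $\alpha_1,\dots,\alpha_k>0$.

The function $f$ is even, and $f(x)=\phi(e^{-|x|})$ with $\phi(r)=\ln(1+r)-\frac12\ln(1+r^2)$. On $[0,1]$ the function $\phi$ is strictly increasing and concave, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi(1)>\frac13$. With $F(x)=\int_x^\infty f$, this gives
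\begin{equation}\label{elem}
\tfrac13e^{-|x|}\le f(x)\le e^{-|x|},\qquad |f'|\le f,\qquad f\le F\le3f\ \text{ on }[0,\infty).
\end{equation}
Termwise integration gives $\int_{\mathbb R}f=2(\pi^2/12-\pi^2/48)=\pi^2/8$.

For a measure $\mu$ let $u_\mu=f*\mu$. The minimax theorem for a continuous kernel on a product of compact intervals \cite{Glicksberg} shows that
\begin{equation}\label{game}
E=E(\kappa):=\max_\mu\min_Ju_\mu=\min_\gamma\max_Ju_\gamma ,
\end{equation}
where $\mu$ and $\gamma$ range over probability measures on $J$. We call a maximizer $\mu$ an \emph{optimal distribution} and a minimizer $\gamma$ a \emph{dual distribution}. By monotonicity, $u_\gamma<E$ outside $J$. Since $\int u_\mu\,d\gamma=\int u_\gamma\,d\mu$, every such pair satisfies
\begin{equation}\label{contact}
\begin{array}{ll}
u_\mu\ge E\ \text{ on }J,&\quad u_\mu=E\ \text{ on }\supp\gamma,\\
u_\gamma\le E\ \text{ on }\mathbb R,&\quad u_\gamma=E\ \text{ on }\supp\mu .
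\end{array}
\end{equation}
Both potentials are real analytic and nonconstant, so both supports are finite.

\begin{theorem}\label{Tlower}
Let $\kappa>1$.
\begin{enumerate}
\item[(a)] There are a pair in $\mathcal C$ and a real target such that, for $\mathbf x^{(0)}=0$, every $k$ and all positive parameters, $\|\mathbf b-\mathbf A\mathbf x^{(k)}\|_2\ge e^{-kE}\|\mathbf b\|_2>0$.
\item[(b)] $e^{-kE}\le\mathcal E_k\le\sqrt2\,e^{-kE}$ for every $k\ge1$.
\item[(c)] $\ln\kappa+2\le\pi^2/(8E)\le\ln\kappa+6$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\gamma=\sum_j\gamma_j\delta_{s_j}$ be a dual distribution. Take $M=\sqrt{ab}\,\diag(e^{s_j})$, $K=0$ and $M\bar y_d=(\sqrt{\gamma_j})_j$, so that $\|\mathbf b\|_2=1$. By Lemma \ref{Lmode} and Jensen's inequality, the squared residual norm is
\[
\sum_j\gamma_j\exp\Big(-2\sum_lf(s_j-t_l)\Big)\ge\exp\Big(-2\sum_lu_\gamma(t_l)\Big)\ge e^{-2kE}.
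\]

(b) The lower bound follows from (a). Let $t_l$ be the quantile of an optimal $\mu$ at level $(l-\frac12)/k$. The distribution functions of $\sum_l\delta_{t_l}$ and $k\mu$ differ by at most $\frac12$. Integration by parts gives, for $x\in J$,
\[
\sum_lf(x-t_l)\ge ku_\mu(x)-\tfrac12\int|f'|\ge kE-\tfrac12\ln2 .
\]

(c) The measure $dx|_J+w(\delta_{-L}+\delta_L)$ has mass $2L+2w$. Its potential on $J$ is $\pi^2/8+\sum_\pm(wf-F)(L\pm x)$. By \eqref{elem}, this is at least $\pi^2/8$ for $w=3$ and at most $\pi^2/8$ for $w=1$. Normalize these two measures and insert them in \eqref{game}.
\end{proof}

The example in (a) does not depend on the parameters, so it also covers adaptive and random parameter rules. By (c), the best sequence needs $8\pi^{-2}\ln\kappa+O(1)$ steps per factor $e$ on $\mathcal C$. A constant parameter needs at least $1/f(L)\ge\sqrt\kappa$.

The \emph{convergence factor} of an infinite sequence is the upper limit of the $k$th root of \eqref{worst}. A sequence that uses the atoms of an optimal $\mu$ with limiting frequencies $\mu$ has factor $e^{-E}$. Conversely, suppose that a sequence with finitely many values has this factor. Any limit $\mu$ of its frequencies satisfies $u_\mu\ge E$ on $J$. Integration against $\gamma$ shows that $\mu$ is carried by $\{u_\gamma=E\}\subset J$, so $\mu$ is optimal. Hence
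\[
n(\kappa)=\text{the least number of atoms of an optimal distribution}
\]
is the least number of distinct parameters with which the factor $e^{-E}$ can be reached.

\section{The optimal parameters}\label{Sec3}
Let $\varphi=(1+\sqrt5)/2$, and let $\ell_2=2.481\ldots$ be the largest root of $\ell^3-2\ell^2-2\ell+2$. Put
\[
\kappa_1=(\varphi+\sqrt\varphi)^2=8.352\ldots,\qquad \kappa_2=\Big(\ell_2+\sqrt{\ell_2^2-1}\Big)^2=22.58\ldots .
\]
These are the values of $\kappa$ at which $\ell=\cosh L=(\kappa+1)/(2\sqrt\kappa)$ equals $\varphi$ and $\ell_2$.

\begin{theorem}\label{Texplicit}
We have $n(\kappa)=1$ if and only if $\kappa\le\kappa_1$. Moreover,
\[
e^{-E}=\frac{\sqrt{\kappa+1}}{\sqrt\kappa+1}\quad(1<\kappa\le\kappa_1),\qquad
e^{-E}=\left(\frac{(\kappa-1)^2}{2(\kappa^2+1)}\right)^{1/4}\quad(\kappa_1<\kappa\le\kappa_2).
\]
The first factor is attained by $\alpha=\theta\sqrt{ab}$. The second is attained by alternating the values $\theta\sqrt{ab}\,e^{\pm t}$, where $\cosh t=\ell-1/\ell$. In both cases $\frac12(\delta_{-L}+\delta_L)$ is a dual distribution.
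\end{theorem}
\begin{proof}
Let $\mu_t=\frac12(\delta_{-t}+\delta_t)$. The addition formulas give
\[
e^{-4u_{\mu_t}(x)}=H(\cosh t,\cosh x),\qquad H(r,s)=\frac{r^2+s^2-1}{(r+s)^2},\qquad
\frac{\partial H}{\partial r}=\frac{2(rs-s^2+1)}{(r+s)^3}.
\]
Thus $H(\cdot,\ell)$ is minimized on $[1,\infty)$ at $r_*=\max\{1,\ell-1/\ell\}$. Since $H$ is symmetric, the same derivative shows that $H(r,\cdot)$ is maximized on $[1,\ell]$ at an endpoint. Therefore $\mu=\mu_t$ with $\cosh t=r_*$ and $\gamma=\mu_L$ solve \eqref{game}, with $e^{-4E}=H(r_*,\ell)$, whenever $H(r_*,1)\le H(r_*,\ell)$.

If $\ell\le\varphi$, then $r_*=1$, and the inequality holds because $H(1,s)=s^2/(1+s)^2$ increases. If $\ell>\varphi$, the inequality reads
\[
\frac{(\ell^2-1)^2}{(\ell^2+\ell-1)^2}\le\frac{\ell^2-1}{2\ell^2-1}.
\]
This is equivalent to $\ell^3-2\ell^2-2\ell+2\le0$, that is, to $\ell\le\ell_2$. Expressing $H(r_*,\ell)$ through $\kappa$ gives the two formulas.

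Finally, the best one-point measure is $\delta_0$. For $\ell>\varphi$ we have $\partial_rH(1,\ell)<0$ and $H(1,1)<H(1,\ell)$, so $\mu_t$ is strictly better than $\delta_0$ for small $t>0$.
\end{proof}

The bound \eqref{bound} does not need commutativity. For $\kappa\le\kappa_1$, the constant parameter $\theta\sqrt{ab}$ therefore attains the factor $e^{-E}$, as a bound on the spectral radius, for noncommuting pairs as well.

\section{The number of parameters}\label{Sec4}
We now determine the growth of $n(\kappa)$. The conditions \eqref{contact} account for all but two of the complex critical points of $u_\mu$ and $u_\gamma$ in a strip. Following the arguments of $u_\mu'$ and $u_\gamma'$ along the edge of that strip then gives an equation for the density of the atoms.

In this section $z=x+iy$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. The \emph{strip} is $|y|<\pi/2$, and the \emph{band} is $\pi/2<y<\pi$. We shall use
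\begin{align}
f'(z)&=\frac12\Big(\tanh\frac z2-\tanh z\Big)=\frac{e^z-2e^{2z}+e^{3z}}{1-e^{4z}},\label{fprime}\\
2\im f'(z)&=\frac{\sin y}{\cosh x+\cos y}-\frac{\sin2y}{\cosh2x+\cos2y}.\label{imf}
\end{align}
Let $\Phi(z)=\frac2\pi\arctan e^z$ and $p=\Phi'=\frac1\pi\sech$. In the strip $0<\re\Phi<1$, and the Fourier transform of $p$ is $\hat p(\xi)=\sech(\pi\xi/2)$.

\begin{lemma}\label{Lfactor}
Let $u=\sum_{j=1}^nw_jf(\cdot-t_j)$ with $w_j>0$ and $t_1<\dots<t_n$, and let $Y=u'$. Then $\im Y>0$ for $\pi/2\le y<\pi$, away from the poles. The function $Y$ has exactly $2n-1$ zeros $z_l$ in the strip, counted with multiplicity, and
\begin{equation}\label{factor}
Y(z)={\rm const}\cdot\Pi(z)\,\frac{\prod_{l=1}^{2n-1}\sinh\frac{z-z_l}2}{\prod_{j=1}^n\cosh(z-t_j)},\qquad
\Pi(z)=\frac{\prod_{j=1}^{n-1}\cosh\frac{z-r_j}2}{\prod_{j=1}^n\cosh\frac{z-t_j}2},
\end{equation}
where $t_j<r_j<t_{j+1}$. In the band put $\psi=\frac1\pi\arg Y-\frac12\in(-\frac12,\frac12)$, and let $\psi^-$ and $\psi^+$ be its boundary values at $y=\pi/2$ and $y=\pi$. Then, for real $x\ne t_j$,
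\begin{equation}\label{phase}
\#\{j:t_j\le x\}=\psi^-(x)+\frac12\sum_l\Phi(x-z_l)+\frac12\Big(p*\big(\tfrac12-\psi^+\big)\Big)(x).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{imf}. By \eqref{fprime}, $Y$ is a rational function of $e^z$ with $3n$ simple poles and with simple zeros at $0$ and $\infty$. The function
\[
Y(x+i\pi)=\frac12\sum_jw_j\Big(\coth\frac{x-t_j}2-\tanh(x-t_j)\Big)
\]
has a negative derivative and tends to $0$ at $\pm\infty$. So it has one simple zero $r_j$ in each $(t_j,t_{j+1})$ and no other zero. There are no zeros with $\pi/2\le|y|<\pi$. This leaves $3n-2-(n-1)=2n-1$ zeros in the strip. The two sides of \eqref{factor} are rational in $e^z$ and have the same zeros and poles, which proves \eqref{factor}.

At the point $(w+i\pi/2)/2$, the functions $\tanh$ and $\coth$ take the values $\tanh w+i\sech w$ and $\tanh w-i\sech w$. The set of the $z_l$ is closed under conjugation. Logarithmic differentiation of \eqref{factor} therefore gives, away from the $t_j$,
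\[
2(\psi^-)'(x)=-\sum_lp(x-z_l)+\sum_jp(x-r_j)-\sum_jp(x-t_j).
\]
At $t_j$ the real part of $Y(x+i\pi/2)$ jumps from $+\infty$ to $-\infty$, while its imaginary part stays bounded. So $\psi^-$ jumps by $1$. Also $\psi^-(-\infty)=0$, and
$\frac12-\psi^+(x)=\#\{t_j\le x\}-\#\{r_j\le x\}$ almost everywhere. Integration gives \eqref{phase}.
\end{proof}

By averaging with reflections we obtain an even optimal distribution $\mu$ and an even dual distribution $\gamma$. We fix them, and put $T=\supp\mu$, $X=\supp\gamma$, $n=\#T$ and $n'=\#X$. The \emph{contact points} of $u_\mu$ are the points of $X$, and those of $u_\gamma$ are the points of $T$. A \emph{gap} is an open interval between consecutive contact points.

\begin{lemma}\label{Lzeros}
Every optimal distribution has $n'-1$ or $n'$ atoms, and $\pm L\in X$. The function $u_\gamma'$ vanishes on $T$, the function $u_\mu'$ vanishes on $X\setminus\{\pm L\}$, and each has a zero in each of its gaps. Call these zeros, one for each point or gap, regular. Counted with multiplicity, $u_\mu'$ and $u_\gamma'$ together have exactly two further zeros in the strip. These belong to the same function, and they lie on the imaginary axis or in a gap containing $0$.
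\end{lemma}
\begin{proof}
The regular zeros exist by \eqref{contact} and Rolle's theorem. Lemma \ref{Lfactor} gives $2n-1\le2n'-1$ and $2n'-3\le2n-1$. This argument applies to every optimal distribution. If $\pm L\notin X$, then $u_\mu$ has $n'$ strict local minima and hence at least $2n'+1>2n-1$ critical points, which is impossible.

It follows that $u_\gamma'$ has $2(n'-n)$ further zeros and $u_\mu'$ has $2(n+1-n')$. So one of the functions has two and the other has none. For the former, divide $\mathbb R$ into cells: the contact points that are regular zeros, the gaps, and the two remaining half-lines. By \eqref{contact}, the derivative changes sign across each such point and between the two ends of each gap. It has no net change of sign across either half-line. Each cell therefore contains an even number of further zeros.

Thus the further zeros are either nonreal or in a single cell. The zero set is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. In the first case they are purely imaginary, and in the second the cell contains $0$.
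\end{proof}

Let $N_T(x)$ and $N_X(x)$ count the points of $T$ and $X$ in $(-\infty,x]$. Let $Z_\mu$ and $Z_\gamma$ count the regular zeros of $u_\mu'$ and $u_\gamma'$ in the same way. Define
\[
N=\tfrac12(N_T+N_X),\qquad G=p*N-N,\qquad D=(p*N)'.
\]
The even positive function $D$ is a smoothed density of the atoms. We shall use the following fact. If $\Gamma$ is a fixed Schwartz function and $v$ is bounded, then
\begin{equation}\label{conv}
\int_{x_1}^{x_2}\Gamma*v=\hat\Gamma(0)\int_{x_1}^{x_2}v+O(\|v\|_\infty).
\end{equation}
Indeed, translating $v$ by $t$ changes its integral by at most $2|t|\,\|v\|_\infty$.

\begin{lemma}\label{Lcount}
The functions $N_T$, $N_X$, $\frac12Z_\mu$, $\frac12Z_\gamma$ and $p*N$ differ from one another by $O(1)$, and $D'=O(1)$. Hence each of them increases by
\begin{equation}\label{local}
D(x)\,t+O(1+t^2)
\end{equation}
between $x$ and $x+t$. Moreover, $D(-L)=O(1)$, $n=\int_JD+O(1)$, and
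\begin{equation}\label{DG}
D(x_2)-D(x_1)=\frac8{\pi^2}\int_{x_1}^{x_2}G+O(1).
\end{equation}
\end{lemma}
\begin{proof}
By definition, $Z_\mu=2N_X+O(1)$ and $Z_\gamma=2N_T+O(1)$. The two further zeros contribute $O(1)$ to \eqref{phase}. Thus $N_T=p*N_X+O(1)$ and $N_X=p*N_T+O(1)$. Adding and subtracting gives $G=O(1)$ and $(\delta_0+p)*(N_T-N_X)=O(1)$. Define Schwartz functions by
\[
\hat\Gamma_1(\xi)=\frac1{\cosh(\pi\xi/2)+1},\qquad \hat\Gamma_2(\xi)=\frac{\xi^2}{\cosh(\pi\xi/2)-1}.
\]
Then $(\delta_0-\Gamma_1)*(\delta_0+p)=\delta_0$, so $N_T-N_X=O(1)$. Also $p''=\Gamma_2*(p-\delta_0)$, so $D'=\Gamma_2*G=O(1)$. Since $\hat\Gamma_2(0)=8/\pi^2$, \eqref{conv} gives \eqref{DG}.

Finally, $p\le\Phi$ on $(-\infty,0]$. Hence $D(-L)\le\int_{-\infty}^{-L}D=(p*N)(-L)=O(1)$, while $\int_{\mathbb R}D=(n+n')/2$.
\end{proof}

For the next two lemmas assume $L\ge5$. By \eqref{elem}, the integral of $u_\gamma$ outside $J$ is at most $3u_\gamma(-L)+3u_\gamma(L)\le6E$. Theorem \ref{Tlower}(c) then gives
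\begin{equation}\label{slack}
\int_J(u_\mu-E)\le6E,\qquad\int_J(E-u_\gamma)\le4E .
\end{equation}
Let $u$ be either potential, let $t_j$ be the atoms of its own measure, and put $Y=u'$ and $\Lambda=Y'/Y$. By \eqref{slack}, $E/2\le u\le2E$ on $J$ outside a set of measure at most $8$. Since $|u'|\le u$, we get $u\asymp E$ on $J$. By \eqref{elem}, \eqref{fprime} and \eqref{imf}, it follows that
\begin{equation}\label{mid}
\im Y\big(x+\tfrac{3\pi i}4\big)\asymp\big|Y\big(x+\tfrac{3\pi i}4\big)\big|\asymp E\quad(x\in J),\qquad |Y(z)|\le CE\quad(|y|\le1).
\end{equation}
If $t_{j+1}-t_j=2r$, then $u(t_j+r)\le3e^{-r}(u(t_j)+u(t_{j+1}))$ by \eqref{elem}. So all gaps have bounded length. We may therefore fix an absolute constant $C_0$ such that the two further zeros, and any gap containing $0$, lie in $|x|\le C_0-2$.

\begin{lemma}\label{Lsize}
For $1-L\le x\le-C_0$ we have
\begin{gather}
\ln|Y(z)/E|=-2\pi\big(\tfrac\pi2-y\big)D(x)+O(1)\qquad(\tfrac18\le y\le\tfrac32),\label{size}\\
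\Lambda(z)=-2\pi iD(x)+O(1),\qquad\Lambda'(z)=O(1)\qquad(\tfrac14\le y\le1).\label{Lam}
\end{gather}
On every interval $[x_1,x_2]$ in this range, $\int_{x_1}^{x_2}\psi^\pm=O\big(1+\int_{x_1}^{x_2}D^{-2}\big)$.
\end{lemma}
\begin{proof}
Let $B(z)=\ln|1-\sech z|$. By \eqref{factor}, $\ln|Y(z)|=\sum_jB(z-t_j)+Q(z)$, where
\[
Q(z)={\rm const}+\ln|\Pi(z)|+\sum_l\ln\Big|\sinh\frac{z-z_l}2\Big|-2\sum_j\ln\Big|\sinh\frac{z-t_j}2\Big| .
\]
The $r_j$ interlace the $t_j$, so summation by parts gives $\Pi'/\Pi=O(1)$ for $|y|\le3\pi/4$. By Lemma \ref{Lcount}, the same argument applies to the regular zeros and the doubled points $t_j$ when $\frac18\le y\le\frac{3\pi}4$. Thus $\nabla Q=O(1)$ for these $y$ and $x\le1-C_0$.

Expanding the logarithm of $1-\sech z=(1-e^{-z})^2/(1+e^{-2z})$ gives, for $0<y<\pi$,
\[
\int_{\mathbb R}B(t+iy)\,dt=\sum_{j\ge1}\frac{(-1)^j\cos2jy-4\cos jy}{j^2}=2\pi\min\{y,\tfrac\pi2\}-\frac{3\pi^2}4 .
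\]
For $y\in[\frac18,\frac32]\cup\{\frac{3\pi}4\}$, the integrand and its derivative are $O(e^{-|t|})$. By \eqref{local} and integration by parts, $\sum_jB(z-t_j)$ equals $D(x)$ times this integral, up to $O(1)$. Comparing the heights $y$ and $3\pi/4$ and using \eqref{mid}, we obtain \eqref{size} for $-L\le x\le1-C_0$.

Since $D'=O(1)$, the harmonic function $\ln|Y(z)/E|+2\pi(\frac\pi2-y)D(x_0)$ is bounded for $|x-x_0|\le1$ and $\frac18\le y\le\frac32$. Interior estimates for its derivatives give \eqref{Lam}.

The last form of $f'$ in \eqref{fprime} shows that $\re Y(x+\frac{3\pi i}4)=-\re Y(x+\frac{\pi i}4)$. By \eqref{mid} and \eqref{size},
\[
\psi\big(x+\tfrac{3\pi i}4\big)=O\big(e^{-\pi^2D(x)/2}\big)=O\big(D(x)^{-2}\big).
\]
As $\im Y>0$ in the band, the Schwarz--Pick lemma gives $|\Lambda|\le2/r$ at distance $r$ from its boundary. With \eqref{mid}, this shows that $\ln|Y/E|$ has bounded $L^1$ norm on each vertical segment across the band over $J$. Cauchy's theorem for $\log(Y/(iE))$ now shows that $\int_{x_1}^{x_2}\psi(x+iy)\,dx$ varies by $O(1)$ with $y$. Letting $y\to\pi/2$ and $y\to\pi$ proves the last claim.
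\end{proof}

Put $W=(u-E)/Y$. On the real axis let $\varepsilon=\frac12$ where $W<0$, and $\varepsilon=-\frac12$ elsewhere. This function records on which side of the critical point of a gap we are.

\begin{lemma}\label{Lsign}
There are absolute constants $R_0$ and $D_0$ with the following property. If $D\ge D_0$ on $[x_1,x_2]\subset[R_0-L,-R_0]$, then
\[
\int_{x_1}^{x_2}\varepsilon=\frac12\ln\frac{D(x_2)}{D(x_1)}+O\Big(1+\int_{x_1}^{x_2}D^{-2}\Big).
\]
\end{lemma}
\begin{proof}
Let $R$ be an absolute constant, fixed below, and take $R_0$ and $D_0$ large in terms of $R$. The other constants in this proof do not depend on $R$. Fix $x_0\in[x_1,x_2]$ and put $d=D(x_0)$. In the range $|x-x_0|\le R+3$ we have $d/2\le D\le2d$. By \eqref{local}, every unit interval in this range contains at least $d/4$ points of $T$ and of $X$.

We first estimate $W$. Differentiate the logarithm of the modulus of \eqref{factor} with respect to $y\in(0,1]$. The regular zeros give nonnegative terms. The factor $\Pi$ and the further zeros give $O(y)$, since their logarithmic derivatives are holomorphic, bounded, and real on the real axis. The factor $1/\cosh(z-t_j)$ gives
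\[
\frac{\sin2y}{\cosh2(x-t_j)+\cos2y},
\]
which is positive, and is at least $cy$ when $|x-t_j|\le1$. Hence $\partial_y\ln|Y|\ge cdy$. At a contact point $s$ we have $u(s)=E$, so
\begin{equation}\label{side}
|W(s+iy)|\le\int_0^ye^{-cd(y^2-t^2)/2}\,dt\le\frac{C_1}{dy}\qquad(0<y\le1).
\end{equation}

Now let $|x-x_0|\le R+2$ and $\frac12\le y\le1$. Choose a contact point $s$ with $|s-x|\le1$ and put $z_0=s+i/4$. Integration by parts along the segment from $z_0$ to $z$ gives
\[
u(z)-E=u(z_0)-E+\Big[\frac Y\Lambda\Big]_{z_0}^z+\int_{z_0}^z\frac{Y\Lambda'}{\Lambda^2}\,d\zeta .
\]
On this segment $|Y(\zeta)/Y(z)|\le Ce^{-\pi d(y-\im\zeta)}$ by \eqref{size}. With \eqref{Lam} and \eqref{side} we obtain
\begin{equation}\label{top}
W(z)=\frac1{\Lambda(z)}+O(d^{-3}).
\end{equation}
In particular $d\,\im W\ge\frac1{20}$ at these points.

Next we show that $\im W>0$ down to the real axis. Choose contact points $s_1<x_0<s_2$ with $R+1\le|s_j-x_0|\le R+2$. The function
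\[
U(z)=d\,\im W(z)-\frac y{20}+(C_1+1)\Big(\frac y{|z-s_1|^2}+\frac y{|z-s_2|^2}\Big)
\]
is harmonic in the rectangle $s_1<x<s_2$, $0<y<1$. By \eqref{side} and \eqref{top}, it is nonnegative on the sides and on the top. On the bottom $W$ is real, and it is holomorphic at the contact points. Its only poles are the simple zeros of $Y$ in the gaps. There $|u-E|$ has a local maximum, so the residue $(u-E)/u''$ is negative. Thus $\liminf U\ge0$ at every point of the bottom, and $U\ge0$ by the minimum principle. Fixing $R$ with $R^2>40(C_1+1)$, we get $\im W>0$ for $|x-x_0|\le1$ and $0<y<1$.

The Schwarz--Pick lemma gives $|W'/W|\le2/y$ at $x_0+iy$ for $0<y\le\frac12$. By \eqref{top},
\[
\ln|W(x_0+iy)|=-\ln D(x_0)+O(1+|\ln y|).
\]
The function $\arg(W/i)$ is bounded and has boundary values $\pi\varepsilon$ on $[x_1,x_2]$. Cauchy's theorem for $\log(W/i)$ on $[x_1,x_2]\times(0,\frac12]$ therefore gives
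\begin{equation}\label{cauchy}
\pi\int_{x_1}^{x_2}\varepsilon=\int_{x_1}^{x_2}\arg\frac{W(x+i/2)}i\,dx+\frac12\ln\frac{D(x_2)}{D(x_1)}+O(1).
\end{equation}
By \eqref{Lam} and \eqref{top}, the integrand on the right is $-\re\Lambda(x+i/2)/(2\pi D)+O(D^{-2})$. By \eqref{size}, $\re\Lambda(x+i/2)$ is the derivative of $-\pi(\pi-1)D+\eta$, where $\eta$ is smooth and bounded. Integration by parts gives $\int\eta'/D=O(1+\int D^{-2})$. So the integral on the right of \eqref{cauchy} equals
\[
\frac{\pi-1}2\ln\frac{D(x_2)}{D(x_1)}+O\Big(1+\int_{x_1}^{x_2}D^{-2}\Big),
\]
and the lemma follows.
\end{proof}

\begin{theorem}\label{Tmain}
For all $\kappa>1$, the number $n$ of atoms of any optimal distribution, and in particular $n=n(\kappa)$, satisfies
\[
\kappa\asymp n\,e^{\pi\sqrt{2n}} .
\]
Hence, as $\kappa\to\infty$,
\[
n(\kappa)=\frac1{2\pi^2}\big(\ln\kappa-2\ln\ln\kappa+O(1)\big)^2 .
\]
For $x\in J$ and $\xi=L-|x|$, an even optimal distribution has $\frac2{\pi^2}\big(\xi-\ln(2+\xi)\big)+O(1)$ atoms in $(x,x+1]$.
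\end{theorem}
\begin{proof}
By Lemma \ref{Lzeros} it suffices to treat the even pair fixed above. For bounded $L$, Lemma \ref{Lcount} shows that $D$ and $n$ are bounded, so the estimates hold. Let $L$ be large.

Counting regular zeros from the left gives, almost everywhere on $(-L,-C_0)$,
\[
Z_\mu=2N_X-\tfrac32+\varepsilon_\mu,\qquad Z_\gamma=2N_T-\tfrac12+\varepsilon_\gamma .
\]
Let $[x_1,x_2]$ be as in Lemma \ref{Lsign}. Integrate \eqref{phase} over it, for each potential, and use \eqref{conv}. The further zeros contribute $O(1)$, since $\Phi(z)=O(e^x)$ for $x\le-1$. We obtain
\begin{align*}
\int_{x_1}^{x_2}(N_T-p*N_X)&=\int_{x_1}^{x_2}\big(\psi_\mu^--\tfrac12\psi_\mu^++\tfrac12\varepsilon_\mu-\tfrac12\big)+O(1),\\
\int_{x_1}^{x_2}(N_X-p*N_T)&=\int_{x_1}^{x_2}\big(\psi_\gamma^--\tfrac12\psi_\gamma^++\tfrac12\varepsilon_\gamma\big)+O(1).
\end{align*}
The left sides add up to $-2\int_{x_1}^{x_2}G$. Put $\Theta(d)=\frac{\pi^2}2d+\ln d$. By \eqref{DG} and Lemmas \ref{Lsize} and \ref{Lsign},
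\begin{equation}\label{balance}
\big|\Theta(D(x_2))-\Theta(D(x_1))-(x_2-x_1)\big|\le C_2\Big(1+\int_{x_1}^{x_2}D^{-2}\Big).
\end{equation}
Keeping $C_2$ fixed, enlarge $D_0$ so that $C_2D_0^{-2}\le\frac12$.

We need a starting point at which $D$ is large. By \eqref{slack}, among $r$ consecutive unit intervals beginning at $R_0-L$ there is one, $[x_1,x_1+1]$, on which $\int|u_\mu/E-1|\le6/r$. By \eqref{mid}, the functions $u_\mu(x_1+z)/E-1$ are uniformly bounded for $|y|<1$. Montel's theorem and the identity theorem show that $u_\mu'(x_1+i/2)/E\to0$ as $r\to\infty$, uniformly in $L>2R_0+r$. By \eqref{size}, we can fix an absolute $r$ for which $\Theta(D(x_1))>\Theta(D_0)+C_2$. Then $x_1+L=O(1)$, and $D(x_1)=O(1)$ by Lemma \ref{Lcount}.

As long as $D\ge D_0$ on $[x_1,x]$ and $x\le-R_0$, \eqref{balance} gives
\[
\Theta(D(x))>\Theta(D_0)+\tfrac12(x-x_1).
\]
By continuity this holds on all of $[x_1,-R_0]$. So $D$ grows at least linearly there, and $\int D^{-2}=O(1)$. A second use of \eqref{balance} gives $\Theta(D(x))=x+L+O(1)$ on that interval. Since $D$ is even and $D'=O(1)$, we conclude that
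\[
D(x)=\frac2{\pi^2}\big(\xi-\ln(2+\xi)\big)+O(1)\qquad(x\in J).
\]
With \eqref{local} this is the last assertion. Integration over $J$ gives
\[
n=\frac2{\pi^2}(L^2-2L\ln L)+O(L).
\]
Hence $\pi\sqrt{2n}=2L-2\ln L+O(1)$ and $\ln n=2\ln L+O(1)$. Their sum is $\ln\kappa+O(1)$.
\end{proof}

Theorem \ref{Tmain} concerns the exact optimum. Fewer values suffice if a constant factor in the number of steps may be lost. Indeed, divide $J$ into $r=\lceil\ln\kappa\rceil$ equal parts and cycle through their midpoints. By \eqref{worst}, the convergence factor on $\mathcal C$ is at most $\exp(-f(\frac12)/r)$.

\section{Results for the test problem}\label{Sec5}
The experiments in \cite{SP} use bilinear elements on a uniform mesh of the unit square, with mesh size $h$ and homogeneous Dirichlet conditions. Then $M=M_1\otimes M_1$ and $K=K_1\otimes M_1+M_1\otimes K_1$. The matrices $M_1$ and $K_1$ have common sine eigenvectors, with eigenvalues $\frac h3(2+\cos s)$ and $\frac2h(1-\cos s)$ for $s=\pi h,2\pi h,\dots,\pi-\pi h$. So the pair lies in $\mathcal C$ with $[a,b]=[h^2/9,h^2]$, and $\kappa=9$ is just above $\kappa_1$. The next theorem shows that knowledge of this particular $K$ brings no further gain on fine meshes.

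\begin{theorem}\label{Ttest}
For these matrices, with $\nu$ and $\omega$ fixed,
\[
\lim_{h\to0}\ \inf_{k\ge1}\ \inf_{\alpha_1,\dots,\alpha_k>0}\|\mathbf P_{\alpha_k}\cdots\mathbf P_{\alpha_1}\|_2^{1/k}=\Big(\frac{16}{41}\Big)^{1/4}.
\]
The limit is attained by alternating the values $\theta h^2(16\pm\sqrt{31})/45$. In comparison, $\inf_\alpha\rho(\mathbf P_\alpha)\to\sqrt{10}/4$ and $\rho(\mathbf P_{\alpha_{est}})\to\sqrt{85}/11$.
\end{theorem}
\begin{proof}
The upper bound and the two parameters come from Theorem \ref{Texplicit}, with $\ell=5/3$ and $2E=\frac12\ln\frac{41}{16}$. For the lower bound take two eigenvectors with equal angles in both directions, namely $s=\pi-\pi h$ and $s\sim\sqrt h$. Their eigenvalues satisfy
\[
(\lambda_1,\chi_1)\sim(h^2/9,\ 8/3),\qquad(\lambda_2,\chi_2)\sim(h^2,\ 2h).
\]
By Lemma \ref{Lmode}, one step multiplies the norm of the $j$th mode by $e^{-A_j-B_j}$, where $A_j=f(\ln(\theta\lambda_j/\alpha))$ and $B_j=f(\ln(\sqrt{\nu\theta}\,\chi_j/\alpha))$. The following estimates are uniform in $\alpha$.

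If $\alpha\le h^{3/2}$, then $B_1,B_2=o(1)$ by \eqref{elem}. Also $A_1+A_2\le2E+o(1)$, because $\frac12(\delta_{-L}+\delta_L)$ is a dual distribution. If $\alpha>h^{3/2}$, then $A_1$, $A_2$ and at least one of $B_1,B_2$ are $o(1)$. The remaining term is at most $\frac12\ln2<2E$. In both cases the four terms add up to at most $2E+o(1)$. After $k$ steps, one of the two modes has therefore been multiplied by at least $e^{-k(E+o(1))}$.

The same two cases give $\min_j(A_j+B_j)\le f(L)+o(1)$, and $e^{-f(L)}=\sqrt{10}/4$. The choice $\alpha=\theta h^2/3$ attains this value in the limit, by \eqref{bound}. Finally, $\|M\|_F/\sqrt m\sim h^2/2$. So \eqref{bound} and the first mode give $\rho(\mathbf P_{\alpha_{est}})\to g(2/9)=\sqrt{85}/11$.
\end{proof}

Table \ref{Tbl1} evaluates these formulas. In the mesh limit, no parameter sequence saves more than a quarter of the worst-case steps needed with $\alpha_{est}$, and a constant parameter achieves almost all of that saving. The figures refer to the worst target. A particular target, such as the one used in \cite{SP}, may need fewer steps.

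\begin{table}[ht]
\centering
\caption{Limiting worst-case factors $\varrho$ for the test problem, and the corresponding numbers of steps $\ln10^{6}/\ln(1/\varrho)$.\label{Tbl1}}
\medskip
\begin{tabular}{|l|l|c|}\hline
Parameters&Factor $\varrho$&Steps\\ \hline
$\alpha_{est}$&$\sqrt{85}/11\approx0.83814$&78.2\\
Best constant parameter&$\sqrt{10}/4\approx0.79057$&58.8\\
Best sequence&$(16/41)^{1/4}\approx0.79038$&58.7\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the best worst-case convergence factor of the BASI method over all positive parameter sequences, for commuting mass and stiffness matrices. A constant parameter is optimal exactly when $\kappa\le(\varphi+\sqrt\varphi)^2$. In general the optimum needs $n$ distinct parameters, where $\kappa\asymp n\,e^{\pi\sqrt{2n}}$. The lower bound also holds for the larger class of pairs that need not commute, but for $\kappa>\kappa_1$ its attainment has been proved only for commuting pairs. The results do not cover Krylov acceleration or shift matrices other than the identity. For example, the preconditioned MHSS iteration \cite{PMHSS}, which shifts by $M$, has a factor of at most $1/\sqrt2$ for every $\kappa$.

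\end{document}
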